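# A Short Proof of Fulk's Theorem on Inductive Inference with Additional Information

Claude

*Autonomous unpublished manuscript*

We study machines that identify a language in the limit from its members together with a sequence of grammars for its complement. Fulk (2002, *J. Comput. System Sci.* **64**, 153–159) proved that a sequence whose grammars are eventually all correct helps strictly less than a sequence that settles on one correct grammar. His proof is a reduction to the separation of behaviorally correct from explanatory learning. We give a short direct proof that uses only the s-m-n theorem and one application of Kleene's recursion theorem. Separately, we answer the question left open in his paper: for recursive languages, a sequence of eventually correct grammars helps exactly as much as negative examples do.

## 1. INTRODUCTION

Suppose a client wants a grammar for a language. The client shows a programmer members of the language, one at a time, and with each one hands over a draft grammar for the nonmembers. One kind of client eventually settles on a correct draft. Another kind eventually writes only correct drafts, but never stops rewriting. The programmer, like the machines of Gold [Gol67], must settle on a single correct answer. The main theorem of Fulk [Ful02, Theorem 1] says that strictly more can be learned from the first kind of client.

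Additional information of this sort, and the workplace analogy, go back to Freivalds and Wiehagen [FW79]. The only earlier proof of the theorem that we know is Fulk's. It starts from a class of 0–1 valued functions that has a behaviorally correct learner but no explanatory learner, for which it refers to the methods of Case and Smith [CS83]. It then carries this class through two encodings into languages and composes two learners. The diagonalization lies in the imported separation, first proved by Bārzdiņš [Bar74]; Balbach [Bal20] gives a full account of a construction in stages. More recently, Mohrin [Moh22, Theorem 3.6], adapting Kötzing and Schirneck [KS16], gave a compact proof of the corresponding separation for informants by the operator recursion theorem.

Our proof needs no behaviorally correct learner, auxiliary class, or transfer between learning criteria. The client generates the examples by a rule, and each draft just runs that rule onward from the examples given so far. The drafts are then automatically correct, and the whole diagonalization becomes a rule with two clauses.

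## 2. MATHEMATICAL PRELIMINARIES

For recursion theory we follow Odifreddi [Odi89]. $N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $W_i$ is the domain of $\varphi_i$. We call $i$ a *grammar* for $W_i$, and write $W_{i,t}$ for the finite part of $W_i$ enumerated in $t$ steps. A *language* is an r.e. set $L\subseteq N$, and $\bar L$ is its complement. REC is the class of recursive languages, and $\mathscr R_{0,1}$ is the class of 0–1 valued total recursive functions. The symbol $\subset$ denotes proper inclusion, and "almost all" means all but finitely many.

Finite sequences are identified with their code numbers. The first $n$ terms of a sequence $f$ form $f[n]$. The letters $\sigma,\tau$ denote binary strings, and $b$ denotes a bit. We write $|\sigma|$ for the length of $\sigma$, and $\sigma b^t$ for $\sigma$ followed by $t$ copies of $b$, where $t\le\infty$.

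We use *Kleene's recursion theorem* in the following form. For every partial recursive $\psi$ there is an $e$, computable from a program for $\psi$, such that $\varphi_e(x)=\psi(e,x)$ for all $x$.

A *text* is an infinite sequence $T$ over $N\cup\{\#\}$. The set of numbers occurring in a sequence is its *content*, and $T$ is a text *for* $L$ if $\mathrm{content}(T)=L$. An *informant* for $L$ lists the graph of the characteristic function of $L$, in any order and possibly with pauses. A *machine* is a total recursive map from finite inputs to grammars.

DEFINITION 1 [Gol67]. A class $\mathscr L\subseteq\mathrm{REC}$ belongs to $\mathbf{ExGen}_{0,1}$ if there is a machine $\mathbf M$ such that, for every $L\in\mathscr L$ and every informant $I$ for $L$, the sequence $\mathbf M(I[n])$ converges to a grammar for $L$.

### 2.1. Learning with Additional Information

Now let $\mathbf M$ receive both a text $T$ and an infinite sequence $G$ of grammars. We say that $\mathbf M$ *succeeds* on $(T,G)$ if $\mathbf M(T[n],G[n])$ converges to a grammar for $\mathrm{content}(T)$.

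This is the convergence used in Fulk's proof [Ful02, Claim 3]. His preliminaries state an iterated limit instead. The remark at the end of Section 3 shows that the iterated limit cannot be what is meant.

DEFINITION 2 [Ful02]. $\mathscr L\in\mathbf{CTxtEx}$ if some machine succeeds on $(T,G)$ whenever $T$ is a text for some $L\in\mathscr L$ and $G$ converges to a grammar for $\bar L$.

DEFINITION 3 [Ful02]. $\mathscr L\in\mathbf{CSTxtEx}$ if some machine succeeds on $(T,G)$ whenever $T$ is a text for some $L\in\mathscr L$ and $W_{G(n)}=\bar L$ for almost all $n$.

## 3. RESULTS

THEOREM 1 [Ful02]. $\mathbf{CSTxtEx}\subset\mathbf{CTxtEx}$.

*Proof.* Every $G$ allowed in Definition 2 is allowed in Definition 3, which gives the inclusion.

For a finite or infinite binary sequence $f$, let $T_f$ be the sequence of the same length with $T_f(x)=2x+f(x)$, and let $L_f=\mathrm{content}(T_f)$. We show that $\mathscr L=\{L_f\mid f\in\mathscr R_{0,1}\}$ separates the two criteria.

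CLAIM 1. $\mathscr L\in\mathbf{CTxtEx}$.

*Proof.* Exchanging $2x$ with $2x+1$, for every $x$, turns $\overline{L_f}$ into $L_f$. By the s-m-n theorem, a recursive function $h$ performs this exchange on grammars. The machine outputs $h(i)$, where $i$ is the last grammar it has received. ∎

CLAIM 2. $\mathscr L\notin\mathbf{CSTxtEx}$.

*Proof.* Suppose that $\mathbf M$ witnesses $\mathscr L\in\mathbf{CSTxtEx}$.

Given $e$ and $\sigma$, start with $\tau=\sigma$ and keep appending $\varphi_e(\tau)$ to the current string $\tau$, for as long as this value is defined and is a bit. Let $g(e,\sigma)$ be a grammar that enumerates $2x+1-\tau(x)$ for all strings $\tau$ so reached and all $x<|\tau|$. By the s-m-n theorem we may take $g$ total recursive. Then

$$F_e(\sigma)=\mathbf M\Big(T_\sigma,\ \big(g(e,\sigma[n])\big)_{n<|\sigma|}\Big)$$

is total recursive in $e$ and $\sigma$. For every $e$ and every infinite binary sequence $f$,

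$$\text{if } f(n)=\varphi_e(f[n]) \text{ for almost all } n,\text{ then } F_e(f[n]) \text{ converges to a grammar for } L_f. \tag{1}$$

Indeed, such an $f$ is recursive, and for almost all $n$ the process started at $f[n]$ reproduces $f$. So $G(n)=g(e,f[n])$ is a grammar for $\overline{L_f}$ for almost all $n$, and $\mathbf M$ succeeds on $(T_f,G)$.

By the recursion theorem, fix $e$ such that $\varphi_e(\sigma)$ is computed by the following rule.

> *Repeat.* If $\sigma=\tau b$ and $F_e(\sigma)=F_e(\tau)$, output $b$.
>
> *Search.* Otherwise, search for a bit $b$ and a $t\in N$ with $F_e(\sigma b^t)\ne F_e(\sigma)$, and output the first $b$ found.

Suppose the search fails at some $\sigma$. Then $F_e(\sigma b^t)=F_e(\sigma)$ for all $b$ and $t$, so Repeat gives $\varphi_e(\sigma b^t)=b$ for all $t\ge1$. By (1), $F_e(\sigma)$ is a grammar for both $L_{\sigma0^\infty}$ and $L_{\sigma1^\infty}$, which is impossible. Hence $\varphi_e$ is total.

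We may therefore define $f$ by $f(n)=\varphi_e(f[n])$ for all $n$. By (1), there is a shortest prefix $\sigma$ of $f$ from which $F_e$ is constant along $f$. Repeat applies at every longer prefix, so $f=\sigma b^\infty$ with $b=\varphi_e(\sigma)$. Since $\sigma$ is shortest, Search applies at $\sigma$, so $F_e(\sigma b^t)\ne F_e(\sigma)$ for some $t$. This contradicts the choice of $\sigma$. ∎

Claims 1 and 2 show that the inclusion is proper. ∎

The class $\mathscr L$ and Claim 1 are Fulk's. Searching two continuations for a change of conjecture is a classical idea [Gol67, Bar74, CS83]. Obtaining eventually correct programs by iterating a partial prediction rule goes back to Podnieks [Pod74]. Our contribution is to feed those programs to $\mathbf M$ directly and to make the rule itself carry out the diagonalization.

COROLLARY 1. *Claim 2 remains true if the machine's final grammar may make finitely many errors.*

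The same proof applies, since $L_{\sigma0^\infty}$ and $L_{\sigma1^\infty}$ differ on infinitely many numbers.

We turn to a separate matter, on which Theorem 1 does not depend. Fulk proved that $\mathbf{ExGen}_{0,1}\subseteq\mathbf{CSTxtEx}$ [Ful02, Theorem 2] and asked whether the inclusion is proper. A nonrecursive language satisfies Definition 3 vacuously, as its complement has no grammar. The question therefore concerns classes of recursive languages, and for these the answer is no.

THEOREM 2. *If $\mathscr L\subseteq\mathrm{REC}$ and $\mathscr L\in\mathbf{CSTxtEx}$, then $\mathscr L\in\mathbf{ExGen}_{0,1}$.*

*Proof.* Let $\mathbf M$ witness $\mathscr L\in\mathbf{CSTxtEx}$, and regard its input as one sequence of pairs $(T(n),G(n))$. A *candidate* is a pair $(\rho,j)$, where $\rho$ is a finite input for $\mathbf M$ and $j\in N$. Let $U_i$ be a text for $W_i$, recursive uniformly in $i$.

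From a candidate $(\rho,j)$ and numbers $i,k$, the recursion theorem effectively yields a grammar $p$ with

$$W_p=\begin{cases}W_{k,t}\cup W_j,&\text{if $t$ is least with }\mathbf M(\rho_t)\ne\mathbf M(\rho);\\ W_k,&\text{if there is no such }t,\end{cases} \tag{2}$$

where $\rho_t$ is $\rho$ followed by $(U_i(0),p),\dots,(U_i(t-1),p)$. That is, $p$ enumerates $W_k$ until it finds $t$, and then switches to $W_j$.

Let $L\in\mathscr L$. Call $(\rho,j)$ *refuted* if either

(a) the text part of $\rho$ contains a number outside $L$, or

(b) for some $i,k$, the number $t$ in (2) exists, $\mathrm{content}(U_i[t])\subseteq L$, and $W_{k,t}\subseteq\bar L$.

A refutation consists of a finite computation and finitely many facts about membership in $L$. So one algorithm, independent of $L$, enumerates the refuted candidates from any informant $I$ for $L$. On input $I[n]$, let $\mathbf M'$ run this algorithm for $n$ steps and output $\mathbf M(\rho)$ for the least candidate $(\rho,j)$ not yet enumerated.

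CLAIM 3. *Some candidate is not refuted.*

*Proof.* Call a pair $(x,q)$ *correct* if $x\in L\cup\{\#\}$ and $W_q=\bar L$. Such $q$ exist because $L$ is recursive. There is a finite sequence $\rho$ of correct pairs such that no extension by correct pairs changes the output of $\mathbf M$. Otherwise we could alternately force such a change and append a correct pair carrying the next term of a fixed text for $L$. Then $\mathbf M$ would diverge on an input allowed in Definition 3.

Take this $\rho$ and a grammar $j$ for $\bar L$. Clearly (a) fails. If (b) held, then (2) would give $W_p=\bar L$. So $\rho_t$ would extend $\rho$ by correct pairs and change the output of $\mathbf M$, contrary to the choice of $\rho$. ∎

CLAIM 4. *If $(\rho,j)$ is not refuted, then $\mathbf M(\rho)$ is a grammar for $L$.*

*Proof.* Choose $i,k$ with $W_i=L$ and $W_k=\bar L$. Since (b) fails, there is no $t$ in (2). Hence $W_p=\bar L$, and $\mathbf M(\rho_t)=\mathbf M(\rho)$ for all $t$. Since (a) fails, the union of the $\rho_t$ is an input for $L$ allowed in Definition 3. So $\mathbf M$ succeeds on it. ∎

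By Claim 3, $\mathbf M'$ settles on the least unrefuted candidate. By Claim 4, its final output is a grammar for $L$. ∎

Claim 3 uses the locking argument of Blum and Blum [BB75]. The switching grammar in (2) is a standard device, which appears in this form in Hoyrup and Rojas [HR14, Lemma 3.1].

*Remark.* Theorem 1 also holds if success requires $\mathbf M(T[m],G[n])$ to converge as $\min(m,n)\to\infty$. The machine of Claim 1 meets this stronger requirement, and Claim 2 excludes even the weaker one.

The wording in [Ful02, Section 2.1] asks only that $\mathbf M(T[m],G[n])=i$ hold for almost all $m$, for almost all $n$. If the threshold for $n$ may depend on $m$, then one machine learns every language under both criteria, and there is no separation. To see this, let the machine output the least $i\le m$ such that

$$\mathrm{content}(T[m])\subseteq W_{i,n}\quad\text{and}\quad W_{i,n}\cap W_{G(m),n}=\varnothing,$$

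and let it output $0$ if $n\le m$ or no such $i$ exists. Let $(T,G)$ be an input for $L$ allowed in Definition 3, and let $i_0$ be the least grammar for $L$. For every large $m$ we have $W_{G(m)}=\bar L$, and each $W_i$ with $i<i_0$ either omits a member of $\mathrm{content}(T[m])$ or meets $\bar L$. For each such $m\ge i_0$, the output is $i_0$ for almost all $n$.

## 4. CONCLUSIONS

We have proved directly that semantically converging grammars for the complement are less useful than syntactically converging ones (Theorem 1). The proof rests on one rule: repeat the last bit while the learner keeps its conjecture, and otherwise choose a bit whose repetition will change that conjecture. We have also shown that, on recursive languages, semantically converging grammars give no more learning power than an informant (Theorem 2).
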